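\documentclass[preprint,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem*{problemC}{Problem C}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rind}{\rho_{\mathrm{ind}}}
\newcommand{\rlq}{\rho_{\mathrm{LQ}}}
\newcommand{\radd}{\rho_{\mathrm{add}}}
\DeclareMathOperator{\dist}{dist}

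\begin{document}

\begin{frontmatter}

\title{The Exact Price of Decomposition in Conditional McKean-Vlasov Control with Linear Dynamics, Additive Noise and Smooth Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the decomposition method of Hounkpe, Firoozi and Gao for linear-quadratic (LQ) conditional McKean-Vlasov control extends beyond quadratic costs. As in their work, the dynamics are linear, the noise is additive and the coefficients are adapted to the common noise. The costs are convex, with curvature between that of a standard LQ cost and $\kappa$ times it. We show that solving the two auxiliary problems independently multiplies the cost due to the idiosyncratic noise by at most $(\kappa+1)^2/(4\kappa)$. No independent decomposition has a better guarantee, even in dimension one. Letting only one of the two problems use the data of the other does not improve the worst case over all dimensions. If the weights of an LQ problem are tuned to the whole model, the optimal factor is $\kappa\tau^4$, where $\tau\in(1/2,1)$ solves $\kappa\tau(\tau^2+\tau-1)=1$. For deterministic data, the best sum of an arbitrary common-noise control and an arbitrary idiosyncratic-noise control multiplies the cost due to both noises by at most $(\kappa+1+\sqrt{\kappa^2+14\kappa+1})^2/(36\kappa)$. Explicit examples of growing dimension show that the last two factors cannot be lowered for any $\kappa>1$.
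\end{abstract}

\begin{keyword}
McKean-Vlasov control, Decomposition method, Convex costs, Lower bounds.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Conditional McKean-Vlasov control problems describe a planner who steers a large population exposed to a common noise $W^0$ and to idiosyncratic noise $W$. In the linear-quadratic (LQ) case, these problems and their relatives are solved by separating the mean of the state from the fluctuation around it \cite{Yong,AM,Pham,MWY}. Hounkpe, Firoozi and Gao \cite{HFG} turned this separation into an equivalence of control problems. For additive noise and coefficients adapted to $W^0$, they proved that the optimal control is the sum of the optimal controls of a mean problem and a fluctuation problem. Their solution has three useful features. The two problems are solved \emph{independently} of each other. Both are \emph{LQ}, so the feedback gains come from Riccati equations. Finally, for deterministic data the control is \emph{additive}: it is a function of $W^0$ plus a function of $W$.

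Other work keeps the cost quadratic and allows more general random coefficients, for which the separation fails \cite{XX,WY}. For linear dynamics and convex costs, the optimal control is characterized by a coupled McKean-Vlasov forward-backward system \cite{CD,RSZ}. These results do not say how much is lost by decomposing a problem whose cost is not quadratic, or whether a different decomposition would lose less.

In this paper, we answer both questions for the dynamics of \cite{HFG} and for costs whose curvature lies between that of a standard LQ cost and $\kappa$ times it (Assumptions~\ref{A1} and~\ref{A2}). The worst-case prices of the three features, over all models and all dimensions, are exactly
\begin{equation}\label{constants}
\rind=\frac{(\kappa+1)^2}{4\kappa},\qquad
\rlq=\kappa\tau^4,\qquad
\radd=\frac{\big(\kappa+1+\sqrt{\kappa^2+14\kappa+1}\big)^2}{36\kappa},
\end{equation}
where $\tau\in(1/2,1)$ solves $\kappa\tau(\tau^2+\tau-1)=1$. The first two factors multiply the cost in excess of the optimal cost without idiosyncratic noise. The third concerns deterministic data and multiplies the cost in excess of the optimal cost without any noise. Some values are given below.
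\begin{center}
\begin{tabular}{lccc}
\hline
 & $\kappa=2$ & $\kappa=10$ & $\lim_{\kappa\to\infty}\rho/\kappa$\\
\hline
independent problems, $\rind$ & $1.125$ & $3.025$ & $1/4$\\
tuned LQ problems, $\rlq$ & $1.067$ & $2.161$ & $(7-3\sqrt5)/2$\\
additive controls, $\radd$ & $1.062$ & $1.954$ & $1/9$\\
\hline
\end{tabular}
\end{center}
The method therefore loses only $O((\kappa-1)^2)$ near the quadratic case, whereas keeping any one of the three features forces a worst-case loss linear in $\kappa$. The factor $\rind$ is achieved with the fluctuation feedback of \cite{HFG} left unchanged.

The closest quantitative work that we know is that of Jackson and Lacker \cite{JL}. They bound the gap between distributed and fully informed controls by the cross derivatives of a convex cost, in a model without common noise. In stochastic linear programming, \cite{KWG} gives computable bounds, instance by instance, on the loss of linear decision rules. We are not aware of earlier exact worst-case factors for the classes of controls studied here. Several ingredients are classical. The number $\rind$ is the Kantorovich constant, familiar for quadratic forms and from the inefficiency of least squares \cite{Kan,BW}. Comparing the first Wiener chaos with the Ornstein-Uhlenbeck semigroup is an idea from the theory of $K$-convexity \cite{Pisier}, and the additive projection is Hoeffding's \cite{Hoe}. Describing a smooth convex function by its quadratic majorants is closely related to smooth convex interpolation \cite{THG}. The tuned LQ weights are averaged Hessians, as in statistical linearization and Gaussian variational approximation \cite{WC,OA}. What we add is an averaging inequality that yields all three upper bounds, and a construction that matches each of them.

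Section~\ref{sec2} states the model. Section~\ref{sec3} introduces the auxiliary problems and derives the upper bounds, Theorem~\ref{upper}, from Lemma~\ref{excess} and Proposition~\ref{averaging}. The lower bounds are Theorems~\ref{scalar} and~\ref{lower}, and Corollary~\ref{exact} collects the exact prices. Section~\ref{sec4} concludes. Two supporting proofs are in the appendices.

\section{Problem Formulation}\label{sec2}

Let $W^0$ and $W$ be independent one-dimensional Wiener processes on $[0,T]$, realized on the canonical product space. Let $\cF^0$ and $\cF$ be the augmented filtrations of $W^0$ and of $(W^0,W)$. For an $\cF$-adapted process we write $\bar x_t=\E[x_t|\cF^0_t]$ and $\breve x_t=x_t-\bar x_t$. The space $\cU$ of admissible controls consists of the square-integrable, $\cF$-progressively measurable, $\R^d$-valued processes. It is the orthogonal sum of $\bar\cU=\{u:\breve u=0\}$ and $\breve\cU=\{u:\bar u=0\}$. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products.

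Freezing $W^0$ and expanding in the Wiener chaoses of $W$ gives mutually orthogonal projections $P_0,P_1,\dots$ whose sum is the identity. They act on square-integrable random variables with values in any separable Hilbert space. Here $P_0=\E[\,\cdot\,|W^0]$, and the range of $P_1$ consists of the variables that are Wiener integrals of $W$ once $W^0$ is frozen. Each $P_j$ preserves $\cF_t$-measurability, maps $\cU$ into itself, and commutes with multiplication by bounded functions of $W^0$. In particular, $\bar x_t=P_0x_t$. If $\widetilde W$ is a third independent Wiener process and $0<\tau<1$, Mehler's formula \cite[Section 1.4]{Nualart} states that
\begin{equation}\label{mehler}
\sum_{j\ge0}\tau^jP_jZ=\E\Big[Z\big(W^0,\tau W+\sqrt{1-\tau^2}\,\widetilde W\big)\,\Big|\,W^0,W\Big].
\end{equation}
Finally, let $\mu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$.

\begin{problemC}
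Minimize over $u\in\cU$ the cost
\begin{equation}\label{cost}
J(u)=\E\int f_t\big(Y_t(u)\big)\,\mu(dt)+\ell(u),\qquad
\ell(u)=\E\int_0^T\big[\zeta_t^\intercal(x_t-H\bar x_t)+\varpi_t^\intercal u_t\big]dt,
\end{equation}
where the state satisfies
\begin{equation}\label{state}
dx_t=[A_tx_t+B_tu_t+F_t\bar x_t+b_t]dt+D_tdW_t+D^0_tdW^0_t,\qquad x_0=\xi\in\R^n,
\end{equation}
and the weighted output is
\[
Y_t(u)=M_t^{1/2}\begin{pmatrix}x_t-H\bar x_t\\ u_t\end{pmatrix}\ \ (t<T),\qquad
Y_T(u)=G^{1/2}(x_T-H\bar x_T),\qquad
M_t=\begin{pmatrix}Q_t&S_t\\S_t^\intercal&R_t\end{pmatrix}.
\]
\end{problemC}

\begin{assumption}[Coefficients]\label{A1}
The matrices $A,B,F,Q,S,R$ are bounded, the vectors $b,D,D^0,\zeta,\varpi$ are square-integrable, and all are $\cF^0$-progressively measurable. The matrix $H$ is constant, and $G$ is bounded and $\cF^0_T$-measurable. Moreover, $M_t$ and $G$ are symmetric and positive semidefinite, and $R_t\ge\delta I$ for some $\delta>0$.
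\end{assumption}

Throughout, $\kappa>1$ is fixed and $L:=\kappa-1$.

\begin{assumption}[Curvature]\label{A2}
The function $f_t-\frac12|\cdot|^2$ is convex and has an $L$-Lipschitz gradient. For each $y$, $f_t(y)$ is $\cF^0$-progressively measurable, and $\E\int(|f_t(0)|+|\nabla f_t(0)|^2)\mu(dt)<\infty$.
\end{assumption}

If $f_t$ is twice differentiable and $M_t$ is invertible, the curvature condition says that the Hessian of the running cost in $(x-H\bar x,u)$ lies between $M_t$ and $\kappa M_t$.

An \emph{instance} is a choice of dimensions, horizon and data satisfying both assumptions. It is an \emph{LQ instance} if $f_t=\frac12|\cdot|^2$ for all $t$. The LQ instances are those of Problem MFT in \cite{HFG}, under Assumption~2 of that paper and with a nonrandom initial state. By \cite[Proposition 2]{HFG}, the cost of an LQ instance is uniformly convex on $\cU$. A general $J$ is such a cost plus a continuous convex functional, so it has a unique minimizer on every closed subspace of $\cU$. We denote by $u^*$ its minimizer on $\cU$ and set $V=J(u^*)$.

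\begin{definition}[Conditionally Affine and Additive Controls]
A control $u\in\cU$ is \emph{conditionally affine} if $u=(P_0+P_1)u$. It is \emph{additive} if $u=v+\alpha$, where $v\in\bar\cU$ and $\alpha\in\cU$ is adapted to the filtration of $W$ alone.
\end{definition}

\section{Price of Decomposition}\label{sec3}

We use the two auxiliary problems of \cite{HFG}. The first receives the convex cost, while the second stays quadratic.

\begin{problem}[Mean Problem]\label{P1}
Set $D=0$ and minimize \eqref{cost} over $\bar\cU$. Denote the minimizer by $v^*$ and the minimum by $\bar V$.
\end{problem}

\begin{problem}[Fluctuation Problem]\label{P2}
Minimize over $\alpha\in\breve\cU$ the cost
\[
\breve J(\alpha)=\frac12\E\Big\{\int_0^T\big[z_t^\intercal Q_tz_t+2z_t^\intercal S_t\alpha_t+\alpha_t^\intercal R_t\alpha_t\big]dt+z_T^\intercal Gz_T\Big\},
\]
where $dz_t=[A_tz_t+B_t\alpha_t]dt+D_tdW_t$ and $z_0=0$. Denote the minimizer by $\alpha^*$.
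\end{problem}

In Problem~\ref{P1} we have $x=\bar x$, so it is an ordinary convex control problem. Problem~\ref{P2} does not involve $f$ or $\kappa$, and it is solved by a Riccati feedback in \cite{HFG}. For an LQ instance, \cite[Corollary 1 and Theorem 1]{HFG} give $u^*=v^*+\alpha^*$ and $V-\bar V=\breve J(\alpha^*)$. In general we regard $V-\bar V$ as the cost due to the idiosyncratic noise. When all data, including $f$, are deterministic, we also let $V_0$ be the minimum of \eqref{cost} over deterministic controls with $D=D^0=0$, and $v^0$ the minimizer.

\subsection{Excess Cost}

Let $\cH=L^2(\Omega;L^2([0,T);\R^{n+d})\times\R^n)$, so that $Y(u)\in\cH$ and $\|y\|^2=\E\int|y_t|^2\mu(dt)$. Write $P^W=\E[\,\cdot\,|W]$.

\begin{lemma}[Output Decomposition]\label{structure}
Suppose that Assumption~\ref{A1} holds. Then
\[
Y(u)=Y^{c}+Y^{i}+\cK u,\qquad \ell(u)=\ell(0)+\langle\lambda,u\rangle,
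\]
where $P_0Y^c=Y^c$, $P_1Y^i=Y^i$, $\lambda\in\bar\cU$, and $\cK:\cU\to\cH$ is a bounded linear operator commuting with every $P_j$. Only $Y^i$ depends on $D$, and $Y^i=0$ if $D=0$. Moreover, $\breve J(\alpha)=\frac12\|Y^i+\cK\alpha\|^2$ for $\alpha\in\breve\cU$.

If the data are deterministic, then $\cK$ also commutes with $P^W$ and $\E$, the process $\lambda$ is deterministic, and $Y^i$ is a function of $W$. In this case $\E Y^c$ and $\ell$ do not depend on $(D,D^0)$.
\end{lemma}

\begin{proof}
Write $x=x^c+x^i+x^u$. The process $x^c$ solves \eqref{state} with $u=0$ and $D=0$, and it is $\cF^0$-adapted. Next, $x^i_t=\Phi_t\int_0^t\Phi_s^{-1}D_sdW_s$, where $\dot\Phi=A\Phi$ and $\Phi_0=I$. This is a Wiener integral once $W^0$ is frozen. Finally,
\[
\dot x^u=Ax^u+FP_0x^u+Bu,\qquad x^u_0=0.
\]
Applying $P_j$ to this equation and using uniqueness gives $P_jx^u=x^{P_ju}$. Let $Y^c$, $Y^i$ and $\cK u$ be the weighted outputs of $(x^c,0)$, $(x^i,0)$ and $(x^u,u)$. The claims about $\ell$ hold because $\zeta$ and $\varpi$ are functions of $W^0$. For $\alpha\in\breve\cU$ we have $P_0x^\alpha=0$, so $z=x^i+x^\alpha$, which gives the formula for $\breve J$.

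With deterministic data the same argument applies to $P^W$ and $\E$, because $P^WP_0=P_0P^W=\E$. In this case $\ell$ depends only on $(\E x,\E u)$, and the equation for $\E x$ contains neither $D$ nor $D^0$.
\end{proof}

\begin{lemma}[Excess Cost]\label{excess}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item[(a)] Let $w(u)=Y^i+\cK(u-v^*)$. Then $J(u)-\bar V=\cE(w(u))$ for all $u\in\cU$, where
\begin{equation}\label{E}
\cE(w)=\frac12\|w\|^2+\E\int g_t(w_t)\,\mu(dt).
\end{equation}
Here $g_t$ is convex, has an $L$-Lipschitz gradient, satisfies $g_t\ge g_t(0)=0$, and is random only through $W^0$. In particular $V\ge\bar V$, with equality if $D=0$.
\item[(b)] If the data are deterministic, let instead $w(u)=Y^c-\E Y^c+Y^i+\cK(u-v^0)$. Then $J(u)-V_0=\cE(w(u))$, where $\cE$ has the form \eqref{E} with deterministic functions $g_t$ having the same properties.
\end{enumerate}
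\end{lemma}

\begin{proof}
For (a), set $Y^*=Y^c+\cK v^*$, so that $Y(u)=Y^*+w(u)$, and define
\[
g_t(y)=f_t(Y^*_t+y)-f_t(Y^*_t)-\nabla f_t(Y^*_t)\cdot y-\tfrac12|y|^2 .
\]
The properties of $g_t$ follow from Assumption~\ref{A2}. By Lemma~\ref{structure}, the process $\cK^*\nabla f(Y^*)+\lambda$ belongs to $\bar\cU$. It is orthogonal to $\bar\cU$ because $v^*$ is optimal for Problem~\ref{P1}, so it vanishes. Also $\langle\nabla f(Y^*),Y^i\rangle=0$, because $P_0Y^i=0$. Hence
\[
\langle\nabla f(Y^*),w(u)\rangle+\ell(u)-\ell(v^*)=0,
\]
which proves the identity. For (b), repeat the argument with $Y^*=\E Y^c+\cK v^0$, with $\E$ in place of $P_0$, and with the deterministic controls in place of $\bar\cU$.
\end{proof}

\subsection{Upper Bounds}

The three constants in \eqref{constants} come from one equation. We attach to the three cases the \emph{profiles}
\[
\phi_{\mathrm{ind}}(\tau)=\tau,\qquad \phi_{\mathrm{LQ}}(\tau)=\tau^2,\qquad \phi_{\mathrm{add}}(\tau)=2\tau-1 .
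\]
For elements $y,c$ of any real Hilbert space, let $\cN(y,c)=\|y\|^2+L\|y-c\|^2$.

\begin{lemma}[The Constants]\label{algebra}
For each profile $\phi$, the equation
\begin{equation}\label{root}
\kappa\,\phi(\tau)\big(\phi(\tau)+\tau-1\big)=\tau
\end{equation}
has exactly one root $\tau\in(1/2,1)$. Set
\[
r=\phi(\tau),\qquad \rho=\kappa r^2,\qquad a=\frac{\rho-\tau}{\rho-\tau^2}.
\]
Then $\rho$ is the corresponding constant in \eqref{constants}, $0<a<1$, and
\begin{align}
\rho\,\cN(y,c)-\cN(y,\tau c)&=L(\rho-\tau^2)\,\|c-ay\|^2,\label{id1}\\
\rho\,\cN(y,c)-\cN(0,rc)&=\rho\kappa\,\|y-(L/\kappa)c\|^2.\label{id2}
\end{align}
Moreover, $\rind>\rlq>\radd>1$. As $\kappa\to\infty$, the ratio $\rho/\kappa$ tends to $1/4$, $(7-3\sqrt5)/2$ and $1/9$, respectively.
\end{lemma}

\begin{proof}
See \ref{appA}.
\end{proof}

Let $g_t$ and $\cE$ be as in either part of Lemma~\ref{excess}. Consider the set of quadratic majorants of $g_t$,
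\[
\cA_t=\Big\{(c,\gamma):\ g_t(y)\le\gamma+\frac L2|y-c|^2\ \text{ for all }y\Big\}.
\]
Its defining condition reads $\sup_y\{g_t(c+y)-\frac L2|y|^2\}\le\gamma$, so $\cA_t$ is closed and convex. It contains $(0,0)$, because $g_t(0)=0$ and $\nabla g_t(0)=0$. Given $w\in\cH$, define
\begin{equation}\label{cgamma}
c_t=w_t-\frac1L\nabla g_t(w_t),\qquad \gamma_t=g_t(w_t)-\frac1{2L}|\nabla g_t(w_t)|^2,\qquad \Gamma=\E\int\gamma_t\,\mu(dt).
\end{equation}
Completing the square in $g_t(y)\le g_t(w_t)+\nabla g_t(w_t)\cdot(y-w_t)+\frac L2|y-w_t|^2$ shows that $(c_t,\gamma_t)\in\cA_t$, with equality at $y=w_t$. Taking $y=c_t$ gives $\gamma_t\ge0$. Thus $c\in\cH$, $0\le\Gamma<\infty$, and
\begin{equation}\label{Erep}
2\cE(w)=2\Gamma+\cN(w,c).
\end{equation}
The next result bounds the cost of discarding part of $w$ by averaging these majorants.

\begin{proposition}[Averaging Inequality]\label{averaging}
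Fix a profile, with $\tau,r,\rho$ as in Lemma~\ref{algebra}. Let $\cH=\bigoplus_{j\ge0}\cH_j$ be an orthogonal decomposition. Let $\cT$ act on $\cH_0$ as the identity, on $\cH_1$ as multiplication by $\tau$, and on each $\cH_j$, $j\ge2$, as multiplication by a number in $[0,r]$. Let $w=\sum_jw^j$ with $w^j\in\cH_j$, and define $c,\gamma,\Gamma$ by \eqref{cgamma}. Suppose that some integrable process $\tilde\gamma$ satisfies
\begin{equation}\label{hyp}
\big((\cT c)_t,\tilde\gamma_t\big)\in\cA_t\quad \mu\otimes\mathbb P\text{-a.e.},\qquad \E\int\tilde\gamma_t\,\mu(dt)\le\Gamma .
\end{equation}
Then $\cE(w^0+w^1)\le\rho\,\cE(w)$.
\end{proposition}

\begin{proof}
Write $c=\sum_jc^j$ with $c^j\in\cH_j$. By \eqref{hyp} and orthogonality,
\[
2\cE(w^0+w^1)\le2\Gamma+\cN(w^0+w^1,\cT c)\le2\Gamma+\cN(w^0,c^0)+\cN(w^1,\tau c^1)+\sum_{j\ge2}\cN(0,rc^j).
\]
By \eqref{id1}, $\cN(w^1,\tau c^1)\le\rho\,\cN(w^1,c^1)$. By \eqref{id2}, $\cN(0,rc^j)\le\rho\,\cN(w^j,c^j)$. Since $\Gamma\ge0$ and $\rho>1$, the right-hand side is at most $\rho\,(2\Gamma+\cN(w,c))$. This equals $2\rho\,\cE(w)$ by \eqref{Erep}.
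\end{proof}

We also need to know which controls the LQ theory of \cite{HFG} can produce.

\begin{proposition}[LQ Surrogates]\label{surrogate}
The optimal control of every LQ instance is conditionally affine. Conversely, under Assumptions~\ref{A1} and~\ref{A2}, the minimizer $u^\circ$ of $J$ over the conditionally affine controls is the optimal control of an LQ instance with the same dynamics and the same $H$.
\end{proposition}

\begin{proof}
See \ref{appB}.
\end{proof}

\begin{theorem}[Upper Bounds]\label{upper}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item[(a)] The sum of the optimal controls of Problems~\ref{P1} and~\ref{P2} satisfies
\[
J(v^*+\alpha^*)-\bar V\le\rind\,(V-\bar V).
\]
\item[(b)] There is an LQ instance with the same dynamics and the same $H$ whose optimal control $u^\circ$ satisfies
\[
J(u^\circ)-\bar V\le\rlq\,(V-\bar V).
\]
\item[(c)] If the data are deterministic, there is an additive control $u^+$ such that
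\[
J(u^+)-V_0\le\radd\,(V-V_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we apply Proposition~\ref{averaging} to $w=w(u^*)$ with the corresponding profile. Parts (a) and (b) use Lemma~\ref{excess}(a), and part (c) uses Lemma~\ref{excess}(b).

(a) Let $\cH_2$ be the closure of $\cK\cU$, let $\cH_1=\cH_2^\perp$, and let the other summands be zero. Take $\cT=\tau I$, which is allowed because $r=\tau$, and $\tilde\gamma=\tau\gamma$. Condition \eqref{hyp} holds because $\cA_t$ is convex and contains $(0,0)$. The vector $w(v^*+\alpha^*)=Y^i+\cK\alpha^*$ is orthogonal to $\cK\breve\cU$ by the optimality of $\alpha^*$. It is orthogonal to $\cK\bar\cU$ because $P_0$ annihilates it. It therefore lies in $\cH_1$, and it differs from $w$ by an element of $\cH_2$. Hence it equals $w^0+w^1$, and the bound follows.

(b) Let $\cH_j=P_j\cH$ and let $\cT$ be the averaging operator on the right of \eqref{mehler}. It acts on $\cH_j$ as $\tau^j$, and $\tau^j\le r=\tau^2$ for $j\ge2$. Take $\tilde\gamma=\cT\gamma$. The operator $\cT$ preserves expectations and leaves $W^0$ fixed, while the closed convex set $\cA_t$ is random only through $W^0$. Hence \eqref{hyp} holds. By Lemma~\ref{structure}, $w^0+w^1=w\big((P_0+P_1)u^*\big)$. The bound thus holds for the conditionally affine control $(P_0+P_1)u^*$, and so for the control $u^\circ$ of Proposition~\ref{surrogate}.

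(c) Let $\cH_0$ consist of the deterministic elements of $\cH$. Let $\cH_1$ consist of the sums of a centered function of $W^0$ and a centered function of $W$. Let $\cH_2$ be the orthogonal complement of both, on which $P_0$ and $P^W$ vanish. Take
\[
\cT=(2\tau-1)I+(1-\tau)P_0+(1-\tau)P^W,\qquad\tilde\gamma=\cT\gamma .
\]
On $\cH_0,\cH_1,\cH_2$ this operator acts as $1$, $\tau$ and $2\tau-1=r$. It is a convex combination of conditional expectations and $\cA_t$ is now deterministic, so \eqref{hyp} holds. The projection onto $\cH_0\oplus\cH_1$ is $P_0+P^W-\E$. It fixes $Y^c$ and $Y^i$ and commutes with $\cK$. Therefore $w^0+w^1=w(u^+)$ for the additive control $u^+=(P_0+P^W-\E)u^*$.
\end{proof}

\begin{remark}[Consistency with the LQ Case]
An LQ instance satisfies Assumption~\ref{A2} for every $\kappa>1$, and $\rind=1+(\kappa-1)^2/(4\kappa)$. Letting $\kappa\downarrow1$ in (a) recovers the identity $u^*=v^*+\alpha^*$ of \cite{HFG}. The weights in (b) are conditional averages of the Hessian of $f$ along the trajectory of $u^\circ$, so (b) is an existence statement. These weights can be random even when the original data are deterministic, which is why the random coefficients of \cite{HFG} are the natural setting for (b). Part (c) assumes deterministic data because random coefficients make the fluctuation feedback depend on $W^0$ already in the LQ case.
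\end{remark}

\subsection{Lower Bounds}

All the examples below have deterministic data, $T=1$, $H=0$, $\zeta=0$, $\varpi=0$, $f\ge0$, and the fully actuated dynamics
\[
dx_t=u_t\,dt+D_t\,dW_t+D^0_t\,dW^0_t .
\]
The first is a scalar model in which positive and negative values are penalized at different rates.

\begin{theorem}[Fluctuation Control Ignoring the Mean]\label{scalar}
For every $\varepsilon>0$ there are two instances with $n=d=1$ and $V>\bar V$, differing only in $\xi$, with the following property. For every $\alpha\in\breve\cU$, at least one of the two satisfies
\[
\inf_{v\in\bar\cU}J(v+\alpha)-\bar V\ge(\rind-\varepsilon)(V-\bar V).
\]
\end{theorem}

\begin{proof}
Let $\psi(y)=\frac12y^2+\frac L2\max(y,0)^2$ and
\[
J(u)=\E\Big[\int_0^1\psi(u_t)\,dt+\psi(x_1)\Big].
\]
This is \eqref{cost} with $Q=S=0$, $R=G=1$, $f_t(y_1,y_2)=\frac12y_1^2+\psi(y_2)$ for $t<1$, and $f_1=\psi$. For an integer $m\ge2$, take $\xi=\pm m$, $D^0=0$ and $D=m^{3/2}\mathbf 1_{[0,m^{-3}]}$. Then $X=\int_0^1D_tdW_t$ is standard normal.

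We first estimate $V-\bar V$. For real $y$, the function $v\mapsto\psi(v)+\psi(y+v)$ has minimum $\kappa y^2/(2\kappa+2)$. The minimizer is $v(y)=-\kappa y/(\kappa+1)$ if $y\ge0$, and $v(y)=-y/(\kappa+1)$ if $y\le0$. Jensen's inequality in time gives $v^*\equiv v(\xi)$ and $\bar V=\kappa m^2/(2\kappa+2)$, as well as the first inequality in
\[
\frac{\kappa(m^2+1)}{2\kappa+2}\le V\le\frac{1}{1-m^{-3}}\cdot\frac{\kappa(m^2+1)}{2\kappa+2}.
\]
For the second, use the control equal to $0$ up to time $m^{-3}$ and to $v(\xi+X)/(1-m^{-3})$ afterwards. Hence $V>\bar V$, and $V-\bar V\to\kappa/(2\kappa+2)$ as $m\to\infty$ for both signs of $\xi$.

Now let $u=v+\alpha$ and $U=\int_0^1(u_t-v^*)dt$. By Lemma~\ref{excess}(a) and its proof,
\[
J(u)-\bar V=\E\Big[\int_0^1\psi_1(u_t-v^*)\,dt+\psi_2(X+U)\Big],
\]
where $\psi_1$ and $\psi_2$ are the remainders in the first-order expansions of $\psi$ at $v^*$ and at $\xi+v^*$. These two points have opposite signs and modulus at least $m/(\kappa+1)$. Thus $\psi_i$ is convex and equals $k_iy^2/2$ for $|y|\le m/(\kappa+1)$, where $(k_1,k_2)=(1,\kappa)$ if $\xi=m$ and $(k_1,k_2)=(\kappa,1)$ if $\xi=-m$.

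Let $Z=\frac X2\mathbf 1\{|X|\le2m/(\kappa+1)\}$. It is centered and independent of $W^0$, and $ZX=2Z^2$. Bounding $\psi_1$ and $\psi_2$ below by their tangents at $-Z$ and $Z$, we obtain
\begin{align*}
J(u)-\bar V&\ge\E\big[k_1(-ZU-\tfrac12Z^2)+k_2\big(Z(X+U)-\tfrac12Z^2\big)\big]\\
&=(k_2-k_1)\,\E\Big[Z\int_0^1\alpha_t\,dt\Big]+\Big(2k_2-\frac{\kappa+1}2\Big)\E Z^2 .
\end{align*}
This bound does not involve $v$. Its average over the two instances is $\frac{\kappa+1}2\E Z^2$, which does not involve $\alpha$ and tends to $(\kappa+1)/8$. The quotient of $(\kappa+1)/8$ by $\kappa/(2\kappa+2)$ is $\rind$, so any sufficiently large $m$ works.
\end{proof}

The remaining lower bounds come from one construction. The noise reveals an almost unit vector $\theta$, and the terminal cost rewards a response in a direction $e$ determined by $\theta$. We choose $e$ so that the restricted controls cannot correlate with it, and we choose the scales so that the right-hand sides of \eqref{id1} and \eqref{id2} vanish.

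\begin{theorem}[Matching Examples]\label{lower}
For every $\varepsilon>0$, each of the following statements holds for some instance with $V>0$ and a quadratic running cost. The dimension of the instance depends on $\kappa$ and $\varepsilon$.
\begin{enumerate}
\item[(a)] $\bar V=0$, $v^*=0$, and $J(u)\ge(\rind-\varepsilon)V$ for every $u\in\breve\cU$.
\item[(b)] $\bar V=0$, and $J(u)\ge(\rlq-\varepsilon)V$ for every conditionally affine $u$.
\item[(c)] $V_0=0$, and $J(u)\ge(\radd-\varepsilon)V$ for every additive $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix one of the cases, and call the controls that it concerns \emph{restricted}. Let $\phi$ be the corresponding profile, take $\tau,r,\rho,a$ from Lemma~\ref{algebra}, and set
\begin{equation}\label{params}
s=\phi'(\tau),\qquad p=1-\tau a\in(0,1),\qquad h=\Big(\frac{ap}{rs}\Big)^{1/2},\qquad q=rh,\qquad
\Lambda=1+L(1-a)^2+\frac{Lh^2}{\kappa}.
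\end{equation}
Identity \eqref{id1} with $y=1$ and $c=a$ gives $1+Lp^2=\rho\,(1+L(1-a)^2)$. Also $Lq^2=\rho Lh^2/\kappa$. Therefore
\begin{equation}\label{match}
1+L(p^2+q^2)=\rho\Lambda .
\end{equation}

\textbf{Step 1: the vectors $\theta$ and $e$.} For $m\ge2$, let $\Xi\in\R^m$ have entries $\sqrt m\,(W_{j/m^2}-W_{(j-1)/m^2})$, $1\le j\le m$. Define $\Xi^0$ in the same way from $W^0$. Both vectors have law $N(0,I/m)$ and are known at time $1/m$. With $\eta=\Xi/|\Xi|$ and $\eta^0=\Xi^0/|\Xi^0|$, define
\[
\begin{array}{c|ccc}
 & X & \theta & e\\ \hline
\text{(a)} & \Xi & \eta & 1\\
\text{(b)} & \Xi & \eta & \eta\otimes\eta\\
\text{(c)} & (\Xi^0,\Xi)/\sqrt2 & (\eta^0,\eta)/\sqrt2 & \eta^0\otimes\eta
\end{array}
\]
In every case $|\theta|=|e|=1$ and
\begin{equation}\label{conc}
\E|X-\theta|^2=\E(|\Xi|-1)^2\le\E(|\Xi|^2-1)^2=2/m .
\end{equation}
Let $\Theta$ be the compact set of pairs $(\theta,e)$ obtained as $\eta$ and $\eta^0$ range over the unit sphere. Any two points $(\theta,e)$ and $(\tilde\theta,\tilde e)$ of $\Theta$ satisfy
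\begin{equation}\label{gram}
e\cdot\tilde e\ge\phi(\theta\cdot\tilde\theta)\ge r+s(\theta\cdot\tilde\theta-\tau).
\end{equation}
The second inequality is the convexity of $\phi$. The first is $1\ge\theta\cdot\tilde\theta$ in case (a), and an equality in case (b). In case (c) it reads $\sigma_0\sigma_1\ge\sigma_0+\sigma_1-1$, which holds because $\sigma_0=\eta^0\cdot\tilde\eta^0\le1$ and $\sigma_1=\eta\cdot\tilde\eta\le1$.

\textbf{Step 2: the instance.} Let $n=d=\dim\theta+\dim e$, and split vectors accordingly as $y=(y^{(1)},y^{(2)})$. Take $\xi=0$. Choose deterministic step functions $D,D^0$, supported in $[0,1/m]$, such that $\int_0^1D_tdW_t+\int_0^1D^0_tdW^0_t=(X,0)$. In cases (a) and (b) this means $D^0=0$. Let
\[
C=\operatorname{conv}\big(\{0\}\cup\{(a\theta,he):(\theta,e)\in\Theta\}\big),\qquad
f_1(y)=\frac12|y|^2+\frac L2\dist(y,C)^2 .
\]
Take $Q=0$, $S=0$, $G=I$, $R=\operatorname{diag}(mI,m^{-1}I)$, and $f_t=\frac12|\cdot|^2$ for $t<1$. The set $C$ is compact and convex, so $\frac12\dist(\cdot,C)^2$ is convex with the $1$-Lipschitz gradient $y-\operatorname{proj}_C(y)$. Both assumptions hold. With $U=\int_0^1u_tdt$, the cost is
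\begin{equation}\label{excost}
2J(u)=\E\int_0^1\Big(m|u^{(1)}_t|^2+\frac1m|u^{(2)}_t|^2\Big)dt+2\,\E f_1\big(X+U^{(1)},U^{(2)}\big).
\end{equation}
No control has zero cost, and the minimum is attained, so $V>0$. Without noise the zero control has zero cost. This gives $\bar V=0$ and $v^*=0$ in cases (a) and (b), and $V_0=0$ in case (c).

\textbf{Step 3: an unrestricted control.} Take $u^{(1)}=0$ and
\[
u^{(2)}_t=\frac{Lh}{\kappa(1-1/m)}\,e\,\mathbf 1_{\{t>1/m\}}.
\]
This control is admissible, its running cost is $O(1/m)$, and $U^{(2)}=(Lh/\kappa)e$. We bound the distance to $C$ by the distance to $(a\theta,he)$. Since $(L^2+L)/\kappa^2=L/\kappa$, \eqref{conc} gives
\begin{equation}\label{Vupper}
2V\le\E|X|^2+L\,\E|X-a\theta|^2+\frac{Lh^2}\kappa+O(1/m)=\Lambda+O(m^{-1/2}).
\end{equation}

\textbf{Step 4: a supporting half-space.} Fix $(\theta,e)\in\Theta$ and let $\nu=(p\theta,-qe)$. For $(\tilde\theta,\tilde e)\in\Theta$, \eqref{gram} and the relation $rh^2s=ap$ give
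\[
\nu\cdot(a\tilde\theta,h\tilde e)\le ap\,\theta\cdot\tilde\theta-rh^2\big(r+s(\theta\cdot\tilde\theta-\tau)\big)=ap\tau-q^2 .
\]
The right-hand side equals $rh^2(s\tau-r)$. It is nonnegative, since $s\tau-r$ is $0$, $\tau^2$ or $1$ in the three cases. It also equals $p-|\nu|^2$, because $a\tau=1-p$. Hence $\nu\cdot c\le p-|\nu|^2$ for all $c\in C$, and so
\[
|y-c|^2\ge2\nu\cdot(y-c)-|\nu|^2\ge|\nu|^2+2(\nu\cdot y-p)
\]
for all $y$ and all $c\in C$. Together with $|y^{(1)}|^2\ge1+2(\theta\cdot y^{(1)}-1)$ and \eqref{match}, this yields
\begin{equation}\label{minorant}
2f_1(y)\ge\rho\Lambda+2(1+Lp)\big(\theta\cdot y^{(1)}-1\big)+|y^{(2)}|^2-2Lq\,e\cdot y^{(2)} .
\end{equation}

\textbf{Step 5: restricted controls.} Every restricted control satisfies
\begin{equation}\label{corr}
\big|\E[e\cdot U^{(2)}]\big|\le m^{-1/2}\,\|U^{(2)}\| .
\end{equation}
In case (a) the left-hand side vanishes because $\E U=0$. In case (c) it vanishes because $P_0e=P^We=0$. In case (b) we have $U=(P_0+P_1)U$. There $P_1e=0$ because $e$ is even in $W$, and $P_0e=I_m/m$ has Euclidean norm $m^{-1/2}$.

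Apply \eqref{minorant} at $y=(X+U^{(1)},U^{(2)})$ with the random pair $(\theta,e)$, and note that $\theta\cdot y^{(1)}-1=\theta\cdot(X-\theta)+\theta\cdot U^{(1)}$. Using \eqref{conc}, \eqref{excost}, \eqref{corr}, Jensen's inequality in time and $1+Lp\le\kappa$, we obtain
\begin{align*}
2J(u)&\ge\rho\Lambda-2\kappa\sqrt{2/m}+\big(m\|U^{(1)}\|^2-2\kappa\|U^{(1)}\|\big)+\big(\|U^{(2)}\|^2-2Lq\,m^{-1/2}\|U^{(2)}\|\big)\\
&\ge\rho\Lambda-2\kappa\sqrt{2/m}-\frac{\kappa^2+L^2q^2}m .
\end{align*}
This holds for every restricted $u$, and the numbers in \eqref{params} do not depend on $m$. Comparing with \eqref{Vupper} and taking $m$ large completes the proof.
\end{proof}

To state the first price, we define a \emph{rule} to be any map that assigns a control $u\in\cU$ to each instance. A rule has \emph{factor} $\rho<\infty$ if $J(u)-\bar V\le\rho\,(V-\bar V)$ on every instance.

\begin{corollary}[Exact Prices]\label{exact}
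For every $\kappa>1$, the following statements hold.
\begin{enumerate}
\item[(a)] The rule $v^*+\alpha^*$ has factor $\rind$. No rule in which $\breve u$ does not depend on $\xi$ has a smaller factor, even on instances with $n=d=1$. No rule in which $\bar u$ does not depend on $D$ has a smaller factor.
\item[(b)] The smallest constant for which Theorem~\ref{upper}(b) holds on all instances is $\rlq$.
\item[(c)] The smallest constant for which Theorem~\ref{upper}(c) holds on all instances with deterministic data is $\radd$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{upper}. A rule in which $\breve u$ does not depend on $\xi$ uses the same $\alpha$ on both instances of Theorem~\ref{scalar}, so its factor is at least $\rind$.

Next, consider a rule with finite factor in which $\bar u$ does not depend on $D$. Take the instance of Theorem~\ref{lower}(a) and replace $D$ by $0$. Then $V=\bar V$ by Lemma~\ref{excess}, so the rule must return the unique optimal control, which is $0$. It therefore returns an element of $\breve\cU$ on the original instance, and its factor is at least $\rind-\varepsilon$ for every $\varepsilon>0$.

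Statement (b) follows from Theorem~\ref{lower}(b) and the first part of Proposition~\ref{surrogate}. Statement (c) follows from Theorem~\ref{lower}(c).
\end{proof}

\begin{remark}[One-Way Coupling]
The rule $v^*+\alpha^*$ has both independence properties in Corollary~\ref{exact}(a), and either property alone forces the factor $\rind$. The worst case is therefore not improved by solving one auxiliary problem on its own data and then choosing the other component optimally with full knowledge of the model. By Theorem~\ref{upper}(b), it is strictly improved when both problems may use all the data, even if both remain LQ.
\end{remark}

\begin{remark}[Ratios of Total Costs]
If $f\ge0$, $\zeta=0$ and $\varpi=0$, then $\bar V\ge0$ and $V_0\ge0$. Each bound of Theorem~\ref{upper} then implies $J\le\rho V$ with the same $\rho$. The examples of Theorem~\ref{lower} belong to this class and have $\bar V=0$ or $V_0=0$, as appropriate. Hence the three bounds are also sharp for the ratio $J/V$.
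\end{remark}

\section{Conclusion}\label{sec4}

For the dynamics of \cite{HFG} and costs satisfying Assumptions~\ref{A1} and~\ref{A2}, we have computed the exact worst-case loss from solving the auxiliary problems independently, from keeping them LQ and, for deterministic data, from using an additive control. The upper bounds do not depend on the dimension, the horizon or the size of the coefficients. The examples have deterministic data and $F=H=0$, so the mean-field terms, and in the first two cases the random coefficients, do not enlarge the worst case. Independent decomposition is sharp already in dimension one. The examples of Theorem~\ref{lower} have growing dimension, and we do not determine the corresponding constants in a fixed dimension.

\appendix

\section{Proof of Lemma~\ref{algebra}}\label{appA}

Write \eqref{root} as
\[
\chi_\phi(\tau):=\frac{\phi(\tau)}{\tau}\,\big(\phi(\tau)+\tau-1\big)=\frac1\kappa .
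\]
On $(1/2,1]$ the first factor is positive and nondecreasing. The second is strictly increasing and is nonpositive at $1/2$. Both equal $1$ at $\tau=1$. Hence $\chi_\phi$ is strictly increasing where it is positive, and there is exactly one root in $(1/2,1)$.

For $\phi_{\mathrm{ind}}$ the root is $\tau=(\kappa+1)/(2\kappa)$. For $\phi_{\mathrm{LQ}}$ the equation becomes $\kappa\tau(\tau^2+\tau-1)=1$. For $\phi_{\mathrm{add}}$, substituting $\tau=(1+r)/2$ gives $3\kappa r^2-(\kappa+1)r-1=0$, so
\[
r=\frac{\kappa+1+\sqrt{\kappa^2+14\kappa+1}}{6\kappa}.
\]
In each case $\rho=\kappa r^2$ agrees with \eqref{constants}.

Equation \eqref{root} says that
\begin{equation}\label{rhotau}
\rho-\tau=\kappa r(1-\tau).
\end{equation}
Thus $\rho>\tau>\tau^2$, which gives $0<a<1$. Squaring \eqref{rhotau} gives $(\rho-\tau)^2=\kappa\rho(1-\tau)^2$, and hence
\begin{equation}\label{disc}
(\rho-1)(\rho-\tau^2)=(\rho-\tau)^2-\rho(1-\tau)^2=\frac L\kappa(\rho-\tau)^2 .
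\end{equation}
In particular $\rho>1$. The left-hand side of \eqref{id1} expands to
\[
\kappa(\rho-1)\|y\|^2-2L(\rho-\tau)\langle y,c\rangle+L(\rho-\tau^2)\|c\|^2,
\]
which equals the right-hand side by \eqref{disc}. Identity \eqref{id2} follows from
\[
\cN(y,c)=\kappa\Big\|y-\frac L\kappa c\Big\|^2+\frac L\kappa\|c\|^2,\qquad \cN(0,rc)=\rho\,\frac L\kappa\|c\|^2 .
\]

On $(1/2,1)$ we have $\phi_{\mathrm{ind}}>\phi_{\mathrm{LQ}}>\phi_{\mathrm{add}}$. At the root for a smaller profile, the function $\chi_\phi$ of a larger profile therefore exceeds $1/\kappa$. It follows that $\tau_{\mathrm{ind}}<\tau_{\mathrm{LQ}}<\tau_{\mathrm{add}}$. With $\sigma=\sqrt\rho$, \eqref{rhotau} becomes
\[
1-\tau=\frac{\sigma^2-1}{\sqrt\kappa\,\sigma-1}.
\]
The right-hand side is strictly increasing for $\sigma\ge1$, since its derivative has numerator $\sqrt\kappa(\sigma^2+1)-2\sigma>0$. This proves $\rind>\rlq>\radd$.

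Finally, let $\tau_\infty\in[1/2,1)$ solve $\phi(\tau)=1-\tau$. It equals $1/2$, $(\sqrt5-1)/2$ and $2/3$ for the three profiles. As $\kappa\to\infty$, the root decreases to $\tau_\infty$, so $\rho/\kappa=r^2\to(1-\tau_\infty)^2$. These are the stated limits. \qed

\section{Proof of Proposition~\ref{surrogate}}\label{appB}

In an LQ instance, $J(u)=\frac12\|Y(u)\|^2+\ell(u)$. By Lemma~\ref{structure}, replacing $u$ by $(P_0+P_1)u$ replaces $Y(u)$ by $(P_0+P_1)Y(u)$ and leaves $\ell(u)$ unchanged. The cost does not increase, so the unique minimizer is conditionally affine.

For the converse, let $Y^\circ=Y(u^\circ)$, so that $Y^\circ=(P_0+P_1)Y^\circ$. We claim that there is an $\cF^0$-progressively measurable symmetric matrix process $\Sigma$ with $I\le\Sigma_t\le\kappa I$ and
\begin{equation}\label{stein}
P_1\nabla f(Y^\circ)=\Sigma\,P_1Y^\circ .
\end{equation}

Convolve $f_t$ with a smooth probability density supported in the ball of radius $1/k$. The resulting function $f^k_t$ satisfies $I\le\nabla^2f^k_t\le\kappa I$ and $|\nabla f^k_t-\nabla f_t|\le\kappa/k$. Let $\Sigma^k_t=P_0\nabla^2f^k_t(Y^\circ_t)$. If $Z$ is a Wiener integral of $W$ with deterministic integrand, then $(Y^\circ_t,Z)$ is jointly Gaussian given $W^0$. Gaussian integration by parts gives
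\[
\E\big[\nabla f^k_t(Y^\circ_t)\,Z\,\big|\,W^0\big]=\Sigma^k_t\,\E\big[Y^\circ_tZ\,\big|\,W^0\big].
\]
Letting $Z$ run through an orthonormal basis of the first chaos, we get $P_1\nabla f^k(Y^\circ)=\Sigma^kP_1Y^\circ$. A subsequence of $(\Sigma^k)$ converges weakly-$*$ in $L^\infty(\mu\otimes\mathbb P)$ to a process $\Sigma$ with the same measurability and the same bounds. Along this subsequence, $\Sigma^kP_1Y^\circ$ converges weakly in $\cH$ to $\Sigma P_1Y^\circ$, while $\nabla f^k(Y^\circ)$ converges in norm to $\nabla f(Y^\circ)$. This proves \eqref{stein}.

Now define new weights by
\[
\widetilde M_t=M_t^{1/2}\Sigma_tM_t^{1/2},\qquad \widetilde G=G^{1/2}\Sigma_TG^{1/2},\qquad\tilde\zeta=0,\qquad\tilde\varpi=-\cK^*\Sigma P_0Y^\circ .
\]
We have $M_t\le\widetilde M_t\le\kappa M_t$ and $G\le\widetilde G\le\kappa G$. Also $\tilde\varpi\in\bar\cU$, because $\cK^*$ commutes with $P_0$. The new weights therefore satisfy Assumption~\ref{A1}. The LQ instance that they define has cost
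\[
\widetilde J(u)=\tfrac12\langle\Sigma Y(u),Y(u)\rangle+\langle\tilde\varpi,u\rangle .
\]
By \eqref{stein} and $P_1\lambda=0$,
\[
\nabla\widetilde J(u^\circ)=\cK^*\Sigma P_1Y^\circ=P_1\big(\cK^*\nabla f(Y^\circ)+\lambda\big)=P_1\nabla J(u^\circ).
\]
The last expression vanishes because $u^\circ$ minimizes $J$ over $(P_0+P_1)\cU$. Since $\widetilde J$ is uniformly convex, $u^\circ$ is its unique minimizer over $\cU$. \qed

\end{document}
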